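\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Min}{m_{\mathrm{in}}}
\newcommand{\Mout}{m_{\mathrm{out}}}
\newcommand{\kt}{\tilde\kappa}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An elementary proof of the capacity formula for a\\ quantum perceptron storing biased patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benatti, Gramegna, Mancini and Nwemadji used the replica method to compute the storage capacity of a continuous quantum perceptron with biased binary patterns and targets. Here we prove their formula for every nonnegative effective stability, together with its two large bias limits. The known rigorous route to such formulas solves a Gaussian model by a comparison inequality and then needs a universality theorem to return to binary patterns. We replace both steps by a single decoupling estimate, obtained by expanding a product. Applied twice to the minimizer of a convex cost, it gives the two matching bounds on the capacity.
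\end{abstract}

\section{Introduction}

The number of random associations that a perceptron can store is a basic measure of its power. Cover found it by counting when no stability is required~\cite{Cover}. Gardner's replica calculation added a stability threshold and biased patterns~\cite{G88}. That calculation was adapted to the quantum perceptron of Ref.~\cite{BMM19}, first without bias~\cite{BGM22} and then, by Benatti, Gramegna, Mancini and Nwemadji~\cite{BGMN}, with separate biases for patterns and targets. They concluded that quantum noise keeps the capacity finite when the two biases tend to one together. Their derivation assumes replica symmetry and a continuation in the number of replicas.

Gardner's unbiased formula was proved by Shcherbina and Tirozzi~\cite{ST} and by Talagrand~\cite{Tal} through a long analysis of Gibbs measures. The simplest argument known to us, and the closest earlier work, is due to Stojnic~\cite{Sto}. It combines Gordon's comparison inequality~\cite{Gordon} with minimax duality, and it also treats equal input and output biases. It is, however, an argument for Gaussian patterns: Section~3 of Ref.~\cite{Sto} explicitly omits the passage to binary ones. That passage is the subject of universality theory~\cite{OT,HS,MRSS}. It is delicate for storage problems, because a small average violation of the constraints does not mean that all of them hold. Ref.~\cite{MRSS} overcomes this for centered patterns by analysing the dual optimizer.

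Here we work with the binary patterns directly. We use the two fields of the heuristic cavity method~\cite{Mezard,CS}, one for each pattern and one for each weight. That method ordinarily requires response functions and their self-averaging, although Clark and Sompolinsky observed that the response cancels from the capacity~\cite{CS}. The new ingredient is Lemma~\ref{lem:dec}, which relates the two fields without introducing a response at all. The only Gaussian approximation that remains is the central limit theorem for one scalar sum. All the results that we import are textbook inequalities, stated where they are first needed.

\section{The quantum perceptron model}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_q$ for the $\ell_q$ norm and $\one$ for a vector of ones. Inequalities between vectors and the positive part $(\cdot)_+$ act componentwise. Throughout, $g$ is a standard normal variable, independent of everything else, with distribution function $\Phi$.

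There are $p$ patterns $x^\mu\in\{\pm1\}^N$ and $p$ targets $\xi^\mu=\pm1$. All these signs are independent, with
\[
\E x^\mu_j=\Min,\qquad \E\xi^\mu=\Mout,\qquad |\Min|,|\Mout|<1 .
\]
The circuit of Ref.~\cite{BMM19} encodes a pattern in Gaussian wave packets of width $\sigma$. With weights $u$, its homodyne measurement returns a variable distributed as $u\cdot x^\mu+\sigma|u|g$. The answer is correct if $\xi^\mu$ times this outcome is at least $\kappa|u|$, and the pattern is stored if that happens with probability at least $1-\epsilon$. Here $\kappa\ge0$ and $0<\epsilon\le1/2$. The probability of a correct answer is $\Phi\big((\xi^\mu u\cdot x^\mu/|u|-\kappa)/\sigma\big)$, so $u$ stores all the patterns exactly when
\begin{equation}\label{store}
\xi^\mu\,u\cdot x^\mu\ge\kt\,|u|\quad(\mu=1,\dots,p),\qquad \kt:=\kappa+\sigma\Phi^{-1}(1-\epsilon)\ge0 .
\end{equation}
This is the effective stability of Refs.~\cite{BGM22,BGMN}. The classical perceptron is the case $\sigma=0$.

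\section{Cavity derivation of the storage capacity}

\subsection{Gardner's volume}

Let $S$ be the set of unit vectors satisfying~\eqref{store}, and let $V_N$ be the fraction of the sphere that it occupies. We let $N\to\infty$ with $p/N\to\alpha\in(0,\infty)$, and write w.h.p.\ for ``with probability tending to one''. The capacity is the value of $\alpha$ below which $N^{-1}\log V_N$ stays bounded and above which it tends to $-\infty$.

\begin{rem}
Ref.~\cite{BGMN} writes this criterion for $\E\log V_N$, as a representative of the typical value. It must be read in probability. Indeed, two equal patterns with opposite targets occur with positive probability, so that $\E\log V_N=-\infty$ whenever $p\ge2$. The value of $N^{-1}\log V_N$ below the capacity is not needed to locate the transition, and we do not compute it.
\end{rem}

We condition on the targets. The law of large numbers lets us assume that the frequencies of the two classes tend to $(1\pm\Mout)/2$. Set
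\[
s=\sqrt{1-\Min^2},\qquad \theta=\kt/s,\qquad Z_{\mu j}=\xi^\mu(x^\mu_j-\Min)/s .
\]
The $p\times N$ matrix $Z$, with rows $Z_\mu$, has independent entries of mean zero and variance one, bounded by $K=2/s$. For a unit vector $u$, condition~\eqref{store} becomes
\begin{equation}\label{centered}
Zu\ge k(b),\qquad k_\mu(b):=\theta-\xi^\mu b,\qquad b=\Min(\one\cdot u)/s .
\end{equation}
We first study the system $Zu\ge k$ for a deterministic vector $k$, and choose $b$ afterwards.

\subsection{Cavity fields and the capacity equations}

For vector valued functions of $Z$, put $\ip{f}{f'}=\E\,f\cdot f'$ and $\|f\|^2=\ip ff$. Let $f^e$ be the value of $f$ after the entry $e$ of $Z$ is replaced by an independent copy. The \emph{total influence} of $f$ is
\[
\I(f)=\frac12\sum_e\|f-f^e\|^2 .
\]
It does not increase when a $1$-Lipschitz map is applied to $f$. The Efron--Stein inequality~\cite{BLM} states that $\|f-\E f\|^2\le\I(f)$. Let $\E_\mu$ average over row $\mu$ only, and $\E^j$ over column $j$ only. Applying the inequality within each row, or within each column, gives
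\begin{equation}\label{ES}
\sum_\mu\|f-\E_\mu f\|^2\le\I(f),\qquad \sum_j\|f-\E^jf\|^2\le\I(f).
\end{equation}
For functions $w\in\R^N$ and $v\in\R^p$ of $Z$, define the \emph{cavity fields}
\[
(Gw)_\mu=\sum_jZ_{\mu j}\,\E_\mu w_j,\qquad (Hv)_j=\sum_\mu Z_{\mu j}\,\E^jv_\mu .
\]
In each sum the coefficients are independent of the entries that they multiply.

\begin{lem}\label{lem:dec}
For all $v$ and $w$,
\[
\big|\ip v{Zw}-\ip v{Gw}-\ip{Hv}w\big|\le K\sqrt{\I(v)\,\I(w)} .
\]
\end{lem}

\begin{proof}
The product $(\E^jv_\mu)(\E_\mu w_j)$ does not depend on $Z_{\mu j}$, so its product with $Z_{\mu j}$ has mean zero. The expression to be bounded therefore equals
\[
\sum_{\mu,j}\E\big[Z_{\mu j}\,(v_\mu-\E^jv_\mu)\,(w_j-\E_\mu w_j)\big].
\]
Apply Cauchy--Schwarz and~\eqref{ES}.
\end{proof}

The fields $Gw$ and $Hv$ play the part of the two Gaussian vectors in Gordon's inequality. The following outline ignores error terms; the complete proof is in Appendix~\ref{appA}. Let $w$ minimize the squared violation of $Zw\ge k$ over the unit ball, with a small quadratic penalty that keeps influences low. Let $v=(k-Zw)_+$ be the violation, and put
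\begin{equation}\label{psi}
\psi(r)=\sum_\mu\E(k_\mu-rg)_+^2 .
\end{equation}
Lemma~\ref{lem:dec} for the pair $(v,Hv)$ gives $\|v\|^2\le\sqrt{\psi(1)/N}\,\|v\|^2$, so the violation is negligible if $\psi(1)<N$. For the pair $((k-Gw)_+,w)$ it gives $\|v\|+\sqrt N\|w\|\ge\sqrt{\E\psi(|w|)}$, so the violation is large if $\psi(r)>Nr^2$ on $[0,1]$. Optimizing over $b$ leads to the main result of Ref.~\cite{BGMN}.

\begin{thm}\label{main}
Let $\kt\ge0$ and $|\Min|,|\Mout|<1$. With $\xi=\pm1$ of mean $\Mout$, define
\begin{equation}\label{cap}
\frac1{\alpha_c^Q}=\min_{M\in\R}\ \E\bigg(\frac{\kt-\xi\,\Min M}{\sqrt{1-\Min^2}}-g\bigg)_+^2 .
\end{equation}
If $\alpha<\alpha_c^Q$, there is a constant $C$ such that $-C\le N^{-1}\log V_N\le0$ w.h.p. If $\alpha>\alpha_c^Q$, then w.h.p.\ $S$ is empty, and so $V_N=0$.
\end{thm}

To recover the form given in Ref.~\cite{BGMN}, put $a_\pm=-(\kt\pm\Min M)/\sqrt{1-\Min^2}$ and let $\mathrm Dx$ be the standard Gaussian measure. Then~\eqref{cap} reads
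\begin{equation}\label{eq1}
\alpha_c^Q\bigg[\frac{1+\Mout}2\int_{a_-}^\infty\mathrm Dx\,(x-a_-)^2+\frac{1-\Mout}2\int_{a_+}^\infty\mathrm Dx\,(x-a_+)^2\bigg]=1
\end{equation}
at the minimizing $M$. For $\Min\ne0$ the bracket is strictly convex in $M$ and diverges as $|M|\to\infty$. The minimizer is thus the unique solution of
\begin{equation}\label{eq2}
(1+\Mout)\int_{a_-}^\infty\mathrm Dx\,(x-a_-)=(1-\Mout)\int_{a_+}^\infty\mathrm Dx\,(x-a_+).
\end{equation}

\begin{rem}
For $\Min=0$ the parameter $M$ drops out, and~\eqref{eq1} gives the unbiased capacity for every $\Mout$. The condition $\kt\ge0$ covers the regime studied in Ref.~\cite{BGMN}. At sufficiently negative stability the replica symmetric formula is false, already for unbiased Gaussian patterns~\cite{MZZ}.
\end{rem}

\section{Results}

Let $\Min\ne0$, $\nu=(1-\Mout)/2$ and $\Psi(t)=\E(t-g)_+^2$. Formula~\eqref{cap} becomes
\begin{equation}\label{cap2}
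1/\alpha_c^Q=\min_{b\in\R}\big[(1-\nu)\Psi(\theta-b)+\nu\Psi(\theta+b)\big].
\end{equation}
The trends found numerically in Ref.~\cite{BGMN} can be read from this expression. It increases with $\theta$, so the quantum capacity never exceeds the classical one. For the same reason the capacity decreases with $|\Min|$ if $\kt>0$, and does not depend on $\Min$ if $\kt=0$. As a minimum of affine functions of $\Mout$, the right side is concave in $\Mout$. It is also even, so the capacity is nondecreasing in $|\Mout|$.

For fixed $\kt$ and $\Min\ne0$, Appendix~\ref{appB} shows that
\begin{equation}\label{asy1}
\alpha_c^Q\sim-\frac1{(1-\Mout)\log(1-\Mout)}\qquad(\Mout\to1).
\end{equation}
For $\Min=\Mout=m\in(0,1)$, Appendix~\ref{appC} shows that
\begin{equation}\label{asy2}
\alpha_c^Q\le\frac1{\kt^2},\qquad \lim_{m\to1}\alpha_c^Q=\frac1{\kt^2},
\end{equation}
where $1/0=\infty$. Hence the classical divergence at $\kappa=0$ disappears as soon as $\sigma>0$ and $\epsilon<1/2$.

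\section{Discussion and conclusion}

The capacity equations of Ref.~\cite{BGMN} and their two limits hold for the binary patterns for which they were proposed. The quantum model enters only through the exact shift $\kappa\to\kt$. The remaining classical problem is settled by two applications of Lemma~\ref{lem:dec}. The argument uses no Gaussian comparison, minimax theorem or universality theorem, and no estimate on singular values. Nor does it need overlaps or norms to be self-averaging, since the two main estimates are made in mean square. Of the entries of $Z$ it uses only independence, two moments and boundedness.

\appendix

\section{Proof of the main result}\label{appA}

Constants $C$ do not depend on $N$ and may change from line to line. The vector $k$ is deterministic, with $|k|_\infty\le C$. We use the Marcinkiewicz--Zygmund inequality~\cite{BLM} in the following form: for independent centered $Y_i$ and $q\ge2$,
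\begin{equation}\label{MZ}
\Big\|\sum_iY_i\Big\|_{L^q}^2\le C_q\sum_i\|Y_i\|_{L^q}^2 .
\end{equation}

\subsection{Moments of the cavity fields}

\begin{lem}\label{lem:mom}
For all $v$ and $w$, and for $t=1$ or $t=|w|$,
\begin{gather}
0\le N\|v\|^2-\|Hv\|^2\le\I(v),\qquad \|\one\cdot Hv\|^2\le\I(Hv),\label{size}\\
\I(Hv)\le N\big(\|v\|^2+\I(v)\big),\qquad \I(Gw)\le p\big(\|w\|^2+\I(w)\big),\label{infl}\\
\Big|\,\|(tk-Gw)_+\|-\|(tk-|w|g\one)_+\|\,\Big|\le C\big(N\,\E|w|_3^2+\I(w)\big)^{1/2}.\label{clt}
\end{gather}
\end{lem}

\begin{proof}
Put $f=Hv$. The operators $\Delta_j=1-\E^j$ are commuting orthogonal projections. Averaging over column $j$ gives $\|f_j\|^2=\|\E^jv\|^2=\|v\|^2-\|\Delta_jv\|^2$. Also $\Delta_jf_j=f_j$, so
\[
\|\one\cdot f\|^2=\sum_{i,j}\ip{\Delta_jf_i}{\Delta_if_j}\le\sum_j\|\Delta_jf\|^2 .
\]
Both parts of~\eqref{size} now follow from~\eqref{ES}.

The entries of column $j$ together contribute $\|\E^jv\|^2\le\|v\|^2$ to $\I(f_j)$. Any other entry $e$ contributes $\frac12\|\E^j(v-v^e)\|^2\le\frac12\|v-v^e\|^2$. Summing gives~\eqref{infl} for $H$, and transposing gives it for $G$.

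Lindeberg's bound for a scalar sum~\cite{Lin} states that $|\E\phi(Z_\mu\cdot c)-\E\phi(|c|g)|\le C\operatorname{Lip}(\phi'')\,|c|_3^3$ for fixed $c\in\R^N$. Let $\phi$ be the moving average of $x\mapsto(a-x)_+^2$ over a window of half-width $\eta=|c|_3$. This changes the function by at most $\eta^2$, and $\operatorname{Lip}(\phi'')\le1/\eta$. So, for every $a\in\R$,
\begin{equation}\label{scalar}
\big|\E(a-Z_\mu\cdot c)_+^2-\E(a-|c|g)_+^2\big|\le C|c|_3^2 .
\end{equation}
In coordinate $\mu$ of both vectors in~\eqref{clt}, replace every occurrence of $|w|$, including $t=|w|$, by $|\E_\mu w|$. By~\eqref{ES} the norms change by at most $C\sqrt{\I(w)}$. Now apply~\eqref{scalar} conditionally on the other rows, with $c=\E_\mu w$. The squares of the new norms differ by at most $C\sum_\mu\E|\E_\mu w|_3^2\le CN\,\E|w|_3^2$, which gives~\eqref{clt}.
\end{proof}

\subsection{A stable minimizer}

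Let $W$ be the unit ball of $\R^N$ or its intersection with $\one^\perp$. From now on $w$ denotes the minimizer over $W$ of
\[
J(u)=|(k-Zu)_+|^2+\Lambda|u|^2-2h\cdot u,\qquad \Lambda=N^{0.9},
\]
and $v=(k-Zw)_+$. The vector $h$ is deterministic with $|h|_3\le CN^{5/6}$, hence $|h|\le CN$. It is needed only for $\kt=0$, and may otherwise be set to zero. The optimality condition is
\begin{equation}\label{opt}
(Z^{\mathsf T}v+h-\Lambda w)\cdot(u-w)\le0\qquad(u\in W).
\end{equation}

\begin{lem}\label{lem:stab}
We have $|v|^2\le CN$, $\I(v)\le CN^{1.1}$, $\I(w)\le CN^{0.2}$ and $\operatorname{Var}J(w)\le CN$. If $W$ is the ball, then also $\E|w|_3^3\le CN^{-0.2}$.
\end{lem}

\begin{proof}
The first bound follows from $J(w)\le J(0)$. Let $w',v'$ correspond to other data $Z',h'$, and put $D=Z-Z'$. Since $(a_+-a'_+)^2\le(a_+-a'_+)(a-a')$ for real $a,a'$, we have $|v-v'|^2\le(v-v')\cdot(Z'w'-Zw)$. Add to this the two conditions~\eqref{opt}, each tested at the other minimizer:
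\begin{equation}\label{pert}
\Lambda|w-w'|^2+|v-v'|^2\le v'\cdot Dw-v\cdot Dw'+(h-h')\cdot(w-w').
\end{equation}

Suppose that only $Z_{\mu j}$ changes. The right side is then $D_{\mu j}[v_\mu(w_j-w_j')-w_j(v_\mu-v_\mu')]$, so by Cauchy--Schwarz the left side is at most $4K^2(v_\mu^2/\Lambda+w_j^2)$. Summing over the entries gives $\Lambda\I(w)+\I(v)\le CN^2/\Lambda$. Evaluating the new cost at $w$ shows that the minimum increases by at most $C(v_\mu+1)|w_j|$. The squares of these bounds sum to at most $CN$. The old and new minima are exchangeable, so Efron--Stein gives the variance bound.

The last bound is a standard leave-one-out estimate, as in Refs.~\cite{EK,HS}. Obtain $Z',h'$ by setting column $j$ and $h_j$ to zero. Then $w'_j=0$, and $v'$ is independent of column $j$. From~\eqref{pert}, $\Lambda|w_j|\le|\sum_\mu Z_{\mu j}v'_\mu|+|h_j|$. By~\eqref{MZ}, $\E|w|_3^3\le CN^{5/2}/\Lambda^3$.
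\end{proof}

\subsection{Below the capacity}

\begin{prop}\label{below}
Let $h=0$ and $W=\{u:|u|\le1,\ \one\cdot u=0\}$. If $\psi(1)\le\gamma^2N$ for a constant $\gamma\in(0,1)$, then $\|v\|^2\le CN^{0.9}$.
\end{prop}

\begin{proof}
Let $y$ be the orthogonal projection of $Hv/N$ onto $\one^\perp$. Lemmas~\ref{lem:mom} and~\ref{lem:stab} give
\[
\|v\|^2-CN^{0.1}\le\ip{Hv}y=N\|y\|^2\le\|v\|^2,\qquad \I(y)\le CN^{0.1}.
\]
In particular $\|y\|\le C$. Since $|y|_3\le2|Hv|_3/N$, inequality~\eqref{MZ} gives $\E|y|_3^2\le CN^{-1/3}$. Next, $v\cdot Zw=v\cdot k-|v|^2$, so~\eqref{opt} implies $v\cdot Zu\le v\cdot k+\Lambda$ on $W$. Hence $v\cdot Zy\le|y|(v\cdot k+\Lambda)$. Using Lemma~\ref{lem:dec}, then this bound, and then~\eqref{clt} with $t=|y|$, we get
\begin{align*}
\|v\|^2&\le\ip v{Zy}-\ip v{Gy}+CN^{0.6}\le\ip v{(|y|k-Gy)_+}+C\Lambda\\
&\le\|v\|\big(\|y\|\sqrt{\psi(1)}+CN^{1/3}\big)+C\Lambda\le\gamma\|v\|^2+C\Lambda .\qedhere
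\end{align*}
\end{proof}

\paragraph{An exact solution.}
Let $\alpha<\alpha_c^Q$, let $M$ attain the minimum in~\eqref{cap}, and put $b=\Min M/s$. For a small $\delta>0$, the vector $k=k(b)+\delta\one$ has $\lim\psi(1)/N<1$. Let $B$ consist of the last $n=\lceil N^{0.95}\rceil$ columns of $Z$. Apply Proposition~\ref{below} to the other columns. This gives $w$ and $v$ independent of $B$, with $\rho:=|v|/\sqrt n=O_P(N^{-1/40})$. We cancel the violation by Hebb's rule on the unused columns:
\[
u=\big(w,\ B^{\mathsf T}v/n\big)+(M/N)\one .
\]
Given $v$, both $|B^{\mathsf T}v/n|$ and $\one\cdot B^{\mathsf T}v/n$ have mean square $\rho^2$. Thus $|u|\le1+o_P(1)$ and $\one\cdot u=M+o_P(1)$. Each coordinate of $BB^{\mathsf T}v/n-v$ is an average of $n$ independent centered variables. By two uses of~\eqref{MZ}, its $L^q$ norm is at most $C_q\rho$. The coordinates of $Z\one/N$ have $L^q$ norm at most $C_qN^{-1/2}$. A union bound with $q=50$ shows that both vectors are $o_P(1)$ in $\ell_\infty$. Therefore $Zu\ge k-o_P(1)\one$, and so
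\[
\min_\mu\xi^\mu u\cdot x^\mu\ge\kt+s\delta-o_P(1).
\]

\paragraph{The volume.}
Fix $\eta>0$ with $(1+\kt)\eta<s\delta$, and let
\[
Q=\big\{z:\ |z|_\infty\le\eta/\sqrt N,\ \ |z\cdot x^\mu|\le\eta\ \text{for all }\mu\big\}.
\]
W.h.p.\ every point of $u+Q$ satisfies~\eqref{store}. Let $\Gamma$ be the centered Gaussian measure with covariance $\eta^2/N$ times the identity. It gives mass $V_N$ to the cone~\eqref{store}. \v Sid\'ak's inequality~\cite{Sidak} states that $\Pr(|Y_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|Y_i|\le t_i)$ for centered jointly Gaussian $Y_i$. It gives $\Gamma(Q)\ge\Pr(|g|\le1)^{N+p}\ge2^{-N-p}$. Since $Q=-Q$, averaging the density at $u+z$ and $u-z$ yields, w.h.p.,
\[
V_N\ge\Gamma(u+Q)\ge e^{-N|u|^2/(2\eta^2)}\,\Gamma(Q)\ge e^{-CN}.
\]
This proves the first half of Theorem~\ref{main}.

\subsection{Above the capacity}

\begin{prop}\label{above}
Suppose that, for a constant $c>0$,
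\begin{equation}\label{gap}
\psi(r)\ge N\big((1+2c)r^2+c\theta^2\big)\qquad(0\le r\le1).
\end{equation}
Put $c_1=c^2/(1+c)$. Then, uniformly over $|h|_3\le CN^{5/6}$,
\[
\min_{|u|\le1}\big\{|(k-Zu)_+|^2-2h\cdot u\big\}\ge c_1\theta^2N-\frac{|h|^2}{c_1N}-o_P(N).
\]
\end{prop}

\begin{proof}
Let $W$ be the ball and $d=(k-Gw)_+$. Lemmas~\ref{lem:mom} and~\ref{lem:stab} give $\I(d)\le CN^{1.2}$ and $\|d\|^2=\E\psi(|w|)+o(N)$. By Lemma~\ref{lem:dec} and~\eqref{size},
\[
\|d\|^2=\ip d{k-Gw}\le\ip d{k-Zw}+\ip{Hd}w+CN^{0.7}\le\|d\|\big(\|v\|+\sqrt N\|w\|\big)+CN^{0.7}.
\]
It follows that
\[
\E\psi(|w|)-o(N)\le\big(\|v\|+\sqrt N\|w\|\big)^2\le(1+1/c)\|v\|^2+(1+c)N\|w\|^2 .
\]
With~\eqref{gap} this gives $\|v\|^2\ge c_1N(\theta^2+\|w\|^2)-o(N)$. Hence
\[
\E J(w)\ge\|v\|^2-2|h|\,\|w\|\ge c_1\theta^2N-|h|^2/(c_1N)-o(N).
\]
The claim follows because $\operatorname{Var}J(w)\le CN$ and $\Lambda=o(N)$.
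\end{proof}

\paragraph{Positive stability.}
Let $\alpha>\alpha_c^Q$, and take $k=k(b)$ with $b$ of the form $\Min M/s$. Uniformly in $b$ and $r$,
\[
\psi(r)/N=(\alpha+o(1))\,\E(\theta-\xi b-rg)_+^2 .
\]
The expectation is at least $r^2/\alpha_c^Q$, by $\theta\ge r\theta$ and~\eqref{cap}. It is also at least $\frac12(1-|\Mout|)\theta^2$, by Jensen's inequality on a class with $\xi b\le0$. A convex combination of these two bounds gives~\eqref{gap} for large $N$, with $c$ independent of $b$.

For $u\in S$, average~\eqref{centered} over a class with $\xi^\mu b\le0$. This bounds $|b|$ by the length of the average row of that class, which has bounded mean square. So $\sup_{u\in S}|b|$ is bounded in probability. Moreover $|(k(b')-Zu)_+|^2\le p\,(b-b')^2$ for $u\in S$. Apply Proposition~\ref{above} at the points $b'$ of a sufficiently long and fine finite grid, or only at $b'=0$ if $\Min=0$. For every $\eta>0$ we obtain, w.h.p.,
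\begin{equation}\label{width}
c_1\theta^2N+2h\cdot u\le\frac{|h|^2}{c_1N}+\eta N\qquad\text{for all }u\in S .
\end{equation}
So far $\theta=0$ was allowed. If $\kt>0$, take $h=0$ and $\eta<c_1\theta^2$. Then~\eqref{width} says that $S$ is empty.

\paragraph{Zero stability.}
Let $\kt=0$. Reserve sets $I_+$ and $I_-$ of $\lfloor\delta N\rfloor$ patterns, one set from each class. For small $\delta$ the other patterns still satisfy~\eqref{gap}, with a smaller $c$. So their solution set $S'$ satisfies~\eqref{width}. By~\eqref{centered}, any $u\in S$ lies in $S'$ and has $Z_\mu\cdot u\ge0$ throughout $I_+$ or throughout $I_-$. We exclude this for each $I\in\{I_+,I_-\}$.

Let $\ell=\sum_{\mu\in I}\varepsilon_\mu Z_\mu$ with independent fair signs $\varepsilon_\mu$, and let $T=S'\cup\{0\}$. The vector $\ell$ is independent of $T$, and $\E|\ell|_3^3\le CN^{5/2}$ by~\eqref{MZ}. Use~\eqref{width} conditionally on $\ell$, with $h=\tau\ell$ and $\eta=\tau^2$, and let $\tau\to0$ after $N\to\infty$. This gives $\sup_{u\in T}\ell\cdot u=o_P(N)$. The mean of this supremum is also $o(N)$, because $\E|\ell|^2\le CN^2$.

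The symmetrization and contraction inequalities~\cite[Sec.~11.3]{BLM} state that, for a fixed bounded set $T$ and a $1$-Lipschitz function $\phi$ with $\phi(0)=0$,
\[
\E\sup_{u\in T}\sum_{\mu\in I}\big[\E\phi(Z_\mu\cdot u)-\phi(Z_\mu\cdot u)\big]\le2\,\E\sup_{u\in T}\ell\cdot u .
\]
Apply them conditionally on $T$, with $\phi(x)=(-x)_+$. The supremum on the left is nonnegative, so it is $o_P(N)$. For a unit vector $u$, Cauchy--Schwarz and~\eqref{MZ} give
\[
2\,\E\phi(Z_\mu\cdot u)=\E|Z_\mu\cdot u|\ge\big(\E|Z_\mu\cdot u|^3\big)^{-1}\ge1/C .
\]
A vector $u\in S'$ with $Z_\mu\cdot u\ge0$ throughout $I$ would thus make that supremum at least $|I|/(2C)$. W.h.p.\ there is none, and the proof of Theorem~\ref{main} is complete.\qed

\section{The limit of large output bias}\label{appB}

Let $\varphi=\Phi'$. For all $t$ we have $t_+^2\le\Psi(t)\le t^2+1$. For $t\ge0$, the formula $\Psi(-t)=\int_0^\infty x^2\varphi(x+t)\,\mathrm dx$ gives $\varphi(t+2)\le\Psi(-t)\le e^{-t^2/2}$. Put $L=\sqrt{2\log(1/\nu)}$. Choosing $b=\theta+L$ in~\eqref{cap2} yields
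\begin{equation}\label{ub}
1/\alpha_c^Q\le\nu\big((2\theta+L)^2+2\big).
\end{equation}
Now let $\nu\to0$ with $\theta$ fixed. If $b\ge\theta+L-3$, the second term in~\eqref{cap2} is at least $\nu(L-3)^2$. Otherwise the first term is at least $(1-\nu)\varphi(L-1)\ge\nu e^L/C$, which eventually exceeds $\nu L^2$. Hence $1/\alpha_c^Q\sim\nu L^2$, which is~\eqref{asy1}.

\section{The joint limit of large input and output bias}\label{appC}

If $\Min=\Mout=m$, then $\kt^2=4\nu(1-\nu)\theta^2$. Since $(\theta-b)_++(\theta+b)_+\ge2\theta$, Cauchy--Schwarz gives $(1-\nu)(\theta-b)_+^2+\nu(\theta+b)_+^2\ge\kt^2$. Together with $\Psi(t)\ge t_+^2$ and~\eqref{ub}, this shows that
\[
\kt^2\le\frac1{\alpha_c^Q}\le\Big(\frac{\kt}{\sqrt{1-\nu}}+\sqrt\nu\,L\Big)^2+2\nu .
\]
The right side tends to $\kt^2$ as $m\to1$, which proves~\eqref{asy2}.

\end{document}
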